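\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\lone}[1]{\lVert #1\rVert_1}

\begin{document}
\begin{frontmatter}

\title{Two Short Estimates Suffice to Analyze Quantum Bayesian Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent in a partially observable environment can plan with a look-ahead tree whose beliefs are estimated by rejection sampling. Cunha, Ram\^oa, Sequeira, de Oliveira and Barbosa bounded the running time of this planner and of a faster quantum version. Their sample sizes are meant to make every decision up to time $T$ accurate to within $\epsilon$ with probability $1-\delta$.\\
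We replace their error analysis by two short estimates: a backward induction over one tree, and a triangle inequality in Hellinger distance for the agent's own belief. Both running-time theorems follow in a sharper form. The accuracy guarantee follows, with the original constants, whenever $\delta\ge T^3\cS^{1-2T}$, where $\cS$ is the number of states. It follows for every $\delta$ if the agent updates its own belief exactly, which leaves the original time bounds unchanged.\\
Some such qualification is unavoidable: a two-state example shows that the guarantee as originally stated is false for very small $\delta$. We also show that sample sizes polynomial in $T$ suffice, in place of exponential ones.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Reinforcement learning (RL) studies agents that act so as to accumulate reward. When the state of the environment is hidden, a model-based agent keeps a probability distribution over states, called its belief, and revises it after each observation. In a Bayesian network model the revision can be done by rejection sampling. An observation of probability $p$ then costs about $p^{-1}$ classical trials per sample, but only about $p^{-1/2}$ quantum ones \citep{low}.

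\citet{cunha} turned this speed-up into a planning algorithm, Quantum Bayesian Reinforcement Learning (QBRL). Their main result has two parts. The first prescribes sample sizes under which a look-ahead planner should act near-optimally (their Theorem B.15). The second bounds the resulting classical and quantum running times (their Theorems 5.1 and 5.2). Nearly all the work is in the first part, which passes through eight lemmas and two intermediate theorems. These carry the error of each sampled belief forward into every later belief, reward and observation estimate.

We show that this bookkeeping can be dropped. Inside the tree, we compare a sampled belief only with the distribution it was drawn from, and charge the difference at once to the exact value function, which is Lipschitz. Along the actual trajectory, we rescale the agent's belief so that it obeys the same linear recursion as the true belief. The sampling errors then add up instead of multiplying.

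In short, we prove the running-time theorems in full, and we prove the accuracy guarantee with its original constants unless $\delta$ is exponentially small in $T$. The guarantee cannot be proved without an exception of this kind, because Proposition~\ref{prop:lower} refutes it. For the excluded values of $\delta$ we give two repairs: one exact belief update per time step, at no extra asymptotic cost, or a number of belief samples proportional to $1/\delta$.

\emph{Paper structure}. Section~\ref{sec:related} credits earlier work and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:algorithm} reduces the accuracy of the quantum planner to that of the classical one. The results are stated in Section~\ref{sec:complexity} and reviewed in Section~\ref{sec:conclusion}. The two appendices contain the proofs.

\section{Related work}
\label{sec:related}

Three lines of research bear on the argument. The first is quantum inference. We use amplitude amplification \citep{brassard} and the circuits of \citet{low} as \citet{cunha} do. \citet{eker} have since run the QBRL belief update on hardware. We know of no other proof of the QBRL theorems.

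A second line is planning by sampling. Our induction over the tree follows \citet{kearns}, who apply concentration to the exact value function rather than to its estimate. The Lipschitz property comes from the description of the value as a maximum of linear functions \citep{smallwood}. \citet{poupart} bound the decision error caused by a sampled belief when the value function is given. \citet{lim2020} and \citet{lim2023} analyze trees of weighted particles, assuming a bounded R\'enyi divergence.

A third line concerns the drift of approximate beliefs. The idea of averaging the error over observations appears in \citet{boyen}. Closest to our work are \citet{mcallester}, who also separate planning from drift. For a deterministic belief simplifier with uniform $\ell_1$ error $\alpha$, they bound the expected drift at time $t$ by $4\alpha(t+1)$, and then transfer values between two belief processes. With $l$ samples per belief, a first-moment bound of that kind gives a failure probability of order $l^{-1/2}$. Our argument needs no second process and gives the optimal order $l^{-1}$. Other closed-loop guarantees for particle filters assume linear dynamics \citep{du}, or mixing together with likelihoods bounded below \citep{tan}.

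The tools in our drift estimate are standard: the linearity of unnormalized filters \citep{delmoral}, the contraction of Hellinger distance, and the adding of Euclidean errors as in the hybrid argument of \citet{bbbv}. Our contribution is the short proof assembled from these tools, together with the range of $\delta$ in which the guarantee holds.

\section{Background}
\label{sec:background}

We recall the decision problem (\S\ref{sub:pomdp}), the cost model (\S\ref{sub:ddn}), the planner (\S\ref{sub:lookahead}) and the quantum sampler (\S\ref{sub:qrs}). Logarithms are natural.

\subsection{POMDPs}
\label{sub:pomdp}

A partially observable Markov decision process (POMDP) has finite sets $\cS,\cA,\Omega,\cR$ of states, actions, observations and rewards. The same symbols denote their sizes, which we take to be at least $2$. Rewards have absolute value at most $\rmax$, and the discount factor is $\gamma\in(0,1)$. The agent's history consists of its actions and observations.

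Define matrices $K_{ao}(s',s)=P(o\mid s',a)P(s'\mid s,a)$, so that $\sum_{o,s'}K_{ao}(s',s)=1$. For a belief $b$, the observation probability and the belief update are
\begin{equation}
P(o\mid b,a)=\lone{K_{ao}b},\qquad \tau(b,a,o)=\frac{K_{ao}b}{P(o\mid b,a)}.
\label{eq:update}
\end{equation}
Let $r(b,a)$ be the expected reward. The optimal $h$-step values satisfy $V_0=0$ and
\begin{equation}
Q_h(b,a)=r(b,a)+\gamma\sum_o P(o\mid b,a)\,V_{h-1}(\tau(b,a,o)),\qquad V_h(b)=\max_a Q_h(b,a),
\label{eq:bellman}
\end{equation}
where observations of probability zero are omitted. The infinite-horizon values are $Q^\star$ and $V^\star$. Put
\[
\Gamma=\frac1{1-\gamma},\qquad \Gamma_h=\sum_{k=0}^{h-1}\gamma^k,\qquad \Lambda_h=\sum_{k=0}^{h-1}k\gamma^k\le\Gamma^2 .
\]

For a fixed map from histories to actions, the expected $h$-step return is linear in the initial belief, with coefficients of absolute value at most $\rmax\Gamma_h$. Later rewards contribute at most $\rmax\gamma^h\Gamma$. Taking suprema over such maps gives
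\begin{equation}
|V_h|\le\rmax\Gamma_h,\qquad |V_h(b)-V_h(b')|\le\rmax\Gamma_h\lone{b-b'},\qquad |Q^\star-Q_h|\le\rmax\gamma^h\Gamma .
\label{eq:lip}
\end{equation}
The first two bounds also hold for $V^\star$, with $\Gamma$ in place of $\Gamma_h$.

\subsection{Dynamic decision networks}
\label{sub:ddn}

One step of the POMDP is given as a Bayesian network whose $N$ binary variables encode the state, action, next state, observation and reward. Each variable has at most $M$ parents. As in \citet{cunha}, the current belief and action are written into the network's tables, and $N$ and $M$ describe the network with these tables included. A direct sample of all variables costs $\cO(NM)$. Rejection sampling repeats this until the observation equals $o$, and so draws from $\tau(b,a,o)$.

\subsection{Look-ahead algorithm}
\label{sub:lookahead}

The planner has a horizon $H\ge1$ and sample sizes $n,m,l$. Its tree is rooted at a belief node of height $H$. A belief node with belief $b$ and height $h$ has a reward node for each action $a$, where fresh samples are used to compute:
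\begin{itemize}
\item the mean $\hat r$ of $n$ direct samples of the reward;
\item the empirical distribution $\hat p$ of $m$ direct samples of the observation;
\item if $h>1$, for each $o$ with $\hat p(o)>0$, a child of height $h-1$ whose belief $\hat\tau_o$ is the empirical distribution of $l$ samples from $\tau_o=\tau(b,a,o)$.
\end{itemize}
The estimate at the reward node is
\begin{equation}
Q^L=\hat r+\gamma\sum_o\hat p(o)V^L_o,
\label{eq:backup}
\end{equation}
where $V^L_o$ is the largest estimate among the reward nodes of child $o$. The sum is absent when $h=1$. Children with $\hat p(o)=0$ would carry no weight, so leaving them out does not change the output. The planner returns an action $a^L$ with the largest estimate at the root.

The true beliefs are the prior $b_0$ and $b_{t+1}=\tau(b_t,a_t,o_{t+1})$. The agent starts from $\hat b_0=b_0$ and chooses $a_t$ by running the planner from $\hat b_t$. On seeing $o_{t+1}$, it takes $\hat b_{t+1}$ to be the empirical distribution of $l$ samples from $\tau(\hat b_t,a_t,o_{t+1})$. This is the algorithm of \citet[Appendix B]{cunha}, and we say that it uses \emph{sampled tracking}. If $P(o_{t+1}\mid\hat b_t,a_t)=0$, the sampler never accepts. We then say that the run \emph{stalls}, and count this as a failure. With \emph{exact tracking}, the agent instead computes $\hat b_{t+1}=b_{t+1}$ from \eqref{eq:update}, while all beliefs inside the tree are still sampled.

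The error at time $t$ is the regret of \citet[Definition B.1]{cunha},
\[
\epsilon_t=\bigl|V^\star(b_t)-Q^\star(\hat b_t,a_t)\bigr|.
\]

\subsection{Quantum rejection sampling}
\label{sub:qrs}

We use two published results. By \citet[Theorem 2 and Section VI]{low}, a circuit $\cB$ with $\cO(N2^M)$ elementary gates prepares $|\Psi\rangle=\sum_x\sqrt{P(x)}\,|x\rangle$, where $P$ is the joint distribution of the network. If $\Pi$ projects onto the assignments with observation $o$, the operator
\[
G=\bigl(I-2|\Psi\rangle\langle\Psi|\bigr)(I-2\Pi)
\]
also takes $\cO(N2^M)$ gates.

The algorithm QSearch of \citet[Theorem 3]{brassard} measures freshly prepared states $G^j|\Psi\rangle$, with $j$ following a randomized schedule, until the outcome has observation $o$. If $p=\langle\Psi|\Pi|\Psi\rangle>0$, it uses an expected $\cO(p^{-1/2})$ applications of $\cB$ and $\cB^\dagger$. It does not need to know $p$.

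\section{Quantum-classical POMDP lookahead}
\label{sec:algorithm}

QBRL is the algorithm of \S\ref{sub:lookahead} with QSearch in place of classical rejection sampling. Rewards and observations are still sampled classically. The following lemma, proved in Appendix~\ref{app:quantum}, shows that only the cost changes.

\begin{lemma}
\label{lem:sampler}
Let $p=P(o\mid b,a)>0$. Both rejection samplers return a state with distribution exactly $\tau(b,a,o)$, independent of the number of trials and iterations used. Their expected costs are $\cO(NMp^{-1})$ in the classical case and $\cO(N2^Mp^{-1/2})$ in the quantum case.
\end{lemma}

The two algorithms thus produce identically distributed beliefs and actions, and every accuracy statement below applies to both.

\section{Complexity analysis}
\label{sec:complexity}

We first state the accuracy guarantee and its limits (\S\ref{sub:sample}), then the running times (\S\ref{sub:time}). The proofs are in Appendix~\ref{app:complexity}.

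\subsection{Sample complexity}
\label{sub:sample}

The sample sizes of \citet[Lemma B.13]{cunha}, with the geometric sums written out, are
\begin{equation}
m=\lceil(\gamma\Gamma)^2n\rceil,\qquad
l=\Bigl\lceil\Bigl(\frac{\cR+\gamma\Gamma\Omega}{4}\,W\Bigr)^2n\Bigr\rceil,\qquad
W=\frac1{\Gamma_H}\sum_{k=0}^{H-1}\gamma^k\sum_{j=0}^k\cS^j .
\label{eq:sizes}
\end{equation}
Note that $1\le W\le2\cS^{H-1}$. Fix a final time $T\ge0$, a failure probability $\delta\in(0,1)$ and a tolerance $\epsilon\le2\Gamma\rmax$; no regret exceeds this last quantity. Their condition on the horizon says that
\[
\epsilon':=\epsilon-2\gamma^H\Gamma\rmax>0,
\]
which we assume throughout. Their two other conditions are that, for some $\sigma>0$,
\begin{align}
n&\ge\frac12\log\Bigl(\frac2\sigma\Bigr)\Bigl(\frac{\rmax(8\Gamma+4\cS^T)}{\epsilon'}\Bigr)^2,\label{eq:n}\\
\sigma&\le\delta(\cA\Omega)^{-H}\Bigl(2+\cA\Bigl(T+4+\frac{\cA\Omega(H-1)}{(\cA\Omega-1)^2}\Bigr)\Bigr)^{-1}.\label{eq:sigma}
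\end{align}
Call a run \emph{successful} if it does not stall and $\epsilon_t\le\epsilon$ for all $0\le t\le T$.

\begin{theorem}
\label{thm:sample}
Under \eqref{eq:sizes}--\eqref{eq:sigma}, the run is successful with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] tracking is sampled, and either $T\le1$ or $\delta\ge T^3\cS^{1-2T}/W^2$;
\item[(b)] tracking is exact.
\end{enumerate}
\end{theorem}

For $T=50$, the length of the experiments in \citet{cunha}, case (a) covers every $\delta\ge10^{-24}$. Their Theorem B.15 asserts the guarantee for sampled tracking and all $\delta$. However, the proof of their Lemma B.5 treats $\tau(b,a,o)$ as linear in $b$, which overlooks the denominator in \eqref{eq:update}. The next result shows that this gap cannot be closed.

\begin{proposition}
\label{prop:lower}
For every $l$ there is a POMDP with $\cS=\cA=\Omega=2$, $\cR=3$ and $\rmax=1$ in which sampled tracking gives $\Pr(\epsilon_2\ge1/2)\ge1/(16l)$, whatever the values of $\gamma,H,n,m$.
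\end{proposition}

Indeed, fix $\gamma$, $\epsilon=1/4$ and an admissible $H$. For POMDPs of these sizes, \eqref{eq:sizes}--\eqref{eq:sigma} allow $l=\cO(4^T\log(T/\delta))$. So for each $T\ge2$ the failure probability $1/(16l)$ exceeds $\delta$ once $\delta$ is small. For large $T$ this already happens at $\delta=4^{-T}/T^2$. In this family, the threshold in (a) is therefore optimal up to a polynomial factor in $T$.

With other sample sizes, the same two estimates cover every $\delta$ and remove the factors $\cS^{2T}$ and $\cS^{2H-2}$.

\begin{corollary}
\label{cor:poly}
With sampled tracking, the run is successful with probability at least $1-\delta$ whenever $m\ge(\gamma\Gamma)^2n$ and
\[
n\ge288\Bigl(\frac{\Gamma\rmax}{\epsilon'}\Bigr)^2\log\frac{8(T+1)(\cA\Omega)^H}{\delta},\qquad
l\ge\cS\max\Bigl\{\Gamma^4n,\ \frac{32T^2}{\delta}\Bigl(\frac{\Gamma\rmax}{\epsilon'}\Bigr)^2\Bigr\}.
\]
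\end{corollary}

By Proposition~\ref{prop:lower}, the order $1/\delta$ in $l$ is necessary.

\subsection{Time complexity}
\label{sub:time}

Let $\Phi$ list, with multiplicity, the observation probabilities $P(o\mid b,a)$ at which beliefs are updated during one time step. The agent's own update contributes one of the probabilities at the root. Put
\[
c_l=\sum_{p\in\Phi}p^{-1},\qquad q_l=\sum_{p\in\Phi}p^{-1/2}.
\]
Since $\Phi$ is random, running times are expectations conditional on the observations and the accepted samples.

\begin{theorem}
\label{thm:time}
One time step of the classical and of the quantum-classical algorithm costs, respectively,
\begin{equation}
\cO\bigl(NM(n+m)\cA^H\Omega^{H-1}+NMl\,c_l\bigr)
\quad\text{and}\quad
\cO\bigl(NM(n+m)\cA^H\Omega^{H-1}+N2^Ml\,q_l\bigr).
\label{eq:sharp}
\end{equation}
In particular, for fixed $\gamma$ and the sizes \eqref{eq:sizes}, the classical cost is
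\begin{equation}
\cO\Bigl(nNM\cA^{H-1}\Omega^{H-1}\Bigl(\cA+\bigl((\cR+\Omega)\cS^{H-1}\bigr)^2c_l\Bigr)\Bigr),
\label{eq:classical}
\end{equation}
and, if $2^M=\cO(M)$, the quantum-classical cost is
\begin{equation}
\cO\Bigl(nNM\cA^{H-1}\Omega^{H-1}\Bigl(\cA+\bigl((\cR+\Omega)\cS^{H-1}\bigr)^2q_l\Bigr)\Bigr).
\label{eq:quantum}
\end{equation}
Under \eqref{eq:n} and \eqref{eq:sigma}, the bounds \eqref{eq:classical} and \eqref{eq:quantum} also hold with exact tracking.
\end{theorem}

The bounds \eqref{eq:classical} and \eqref{eq:quantum} are Theorems 5.1 and 5.2 of \citet{cunha}. By \eqref{eq:sharp}, the factor $(\cA\Omega)^{H-1}$ is not needed in the belief term, because $c_l$ and $q_l$ already sum over the tree. Since each $p^{-1/2}\ge1$, we have $q_l\le c_l\le q_l^2$. When the belief term dominates, the summand $\cA$ can be dropped and the two bounds differ by the factor $c_l/q_l\in[1,q_l]$, as in their Corollary 5.3.

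Finally, fix $\gamma$ and $\rmax$, let $T\ge1$, and take $\epsilon'$ of the same order as $\epsilon$, as they implicitly do. The least $n$ allowed by \eqref{eq:n} and \eqref{eq:sigma} is
\[
n=\cO\Bigl(\frac{\cS^{2T}}{\epsilon^2}\log\Bigl(\Bigl(T+\frac H{\cA\Omega}\Bigr)\frac{\cA^{H+1}\Omega^H}{\delta}\Bigr)\Bigr).
\]
Substituting it gives the $(\epsilon,\delta)$ forms of the time bounds in their Theorems B.16 and B.17.

\section{Conclusion}
\label{sec:conclusion}

The accuracy of QBRL rests on two facts. A sampling error inside the tree changes the value by at most a fixed multiple of its size. Sampling errors along the trajectory accumulate at most linearly in root mean square. The quantum sampler affects neither fact, and lowers the number of trials per belief sample from order $p^{-1}$ to order $p^{-1/2}$.

Separating the two facts also shows where the logarithmic dependence on $1/\delta$ ends. It holds for planning but fails for sampled tracking, where a rare observation can point to a state that all the samples missed. We leave open whether the factor $T^2$ in Corollary~\ref{cor:poly} can be lowered to $T$.

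\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Quantum belief update}
\label{app:quantum}

The proof uses only the familiar invariant plane of amplitude amplification \citep{brassard}.

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Both factors of $G$ preserve the span of $\Pi|\Psi\rangle$ and $(I-\Pi)|\Psi\rangle$. Hence $\Pi G^j|\Psi\rangle$ is a multiple of $\Pi|\Psi\rangle$ for every $j$. Given that a measurement is accepted, its outcome therefore has distribution $P(x\mid o)$, whatever $j$ is and whatever happened in earlier rounds. The next-state marginal of this distribution is $\tau(b,a,o)$. An accepted classical trial has the same distribution. The classical sampler makes $1/p$ trials on average, and the quantum cost is that of \S\ref{sub:qrs}.
\end{proof}

\section{Complexity analysis}
\label{app:complexity}

Section~\ref{app:sample} proves the two estimates and the accuracy statements, and Section~\ref{app:time} counts operations. The textbook inequalities they use are collected in Section~\ref{app:aux}. By rescaling rewards and $\epsilon$, we assume $\rmax=1$.

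\subsection{Sample complexity}
\label{app:sample}

The first estimate concerns a single tree.

\begin{lemma}[Planning]
\label{lem:plan}
Let $\eta>0$ and $\sigma\in(0,1)$ satisfy $2n\eta^2\ge\log(2/\sigma)$, and suppose $m\ge(\gamma\Gamma)^2n$ and $l\ge(\cS-1)\Lambda_H^2n$. For any root belief $b$, with probability at least $1-2\sigma(\cA\Omega)^H$,
\[
V^\star(b)-Q^\star(b,a^L)\le(8\Gamma+4)\eta+2\gamma^H\Gamma .
\]
\end{lemma}

\begin{proof}
At a reward node with belief $b'$, action $a$ and height $h$, we require
\[
|\hat r-r(b',a)|\le2\eta,\qquad
\gamma\Bigl|\sum_o\bigl(\hat p(o)-P(o\mid b',a)\bigr)V_{h-1}(\tau_o)\Bigr|\le2\eta .
\]
At each of its children we require $\lone{\hat\tau_o-\tau_o}\le2\eta/\Lambda_H$; children exist only if $H\ge2$, and then $\Lambda_H>0$.

Condition on all samples drawn before the node in question, and apply Lemma~\ref{lem:hoeffding}. The first two requirements concern means of $n$ variables in $[-1,1]$ and of $m$ variables in $[-\gamma\Gamma,\gamma\Gamma]$, so each fails with probability at most $\sigma$. The third fails with probability at most $2\sigma$. The full tree has $(\cA+1)\sum_{k<H}(\cA\Omega)^k\le(\cA\Omega)^H$ nodes, because $\cA+1\le\cA\Omega-1$. So all requirements hold with the stated probability. Assume that they do.

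Let $x$ be the largest $\lone{\hat\tau_o-\tau_o}$ in the tree, with $x=0$ if $H=1$. Let $e_h$ be the largest $|Q^L-Q_h(b',a)|$ over reward nodes of height $h$. Then $e_1\le2\eta$. For $h>1$, subtracting \eqref{eq:bellman} from \eqref{eq:backup} gives
\begin{align*}
Q^L-Q_h(b',a)={}&\hat r-r(b',a)+\gamma\sum_o\bigl(\hat p(o)-P(o\mid b',a)\bigr)V_{h-1}(\tau_o)\\
&+\gamma\sum_o\hat p(o)\bigl(V_{h-1}(\hat\tau_o)-V_{h-1}(\tau_o)\bigr)
+\gamma\sum_o\hat p(o)\bigl(V^L_o-V_{h-1}(\hat\tau_o)\bigr).
\end{align*}
By \eqref{eq:lip}, and because taking a maximum does not increase a uniform error,
\[
e_h\le4\eta+\gamma\Gamma_{h-1}x+\gamma e_{h-1}.
\]
Since $\Gamma_h=1+\gamma\Gamma_{h-1}$ and $\Lambda_h=\gamma(\Gamma_{h-1}+\Lambda_{h-1})$, induction gives $e_h\le4\eta\Gamma_h+\Lambda_hx$. Thus $e_H\le(4\Gamma+2)\eta$. By \eqref{eq:lip}, every root estimate is within $e_H+\gamma^H\Gamma$ of $Q^\star$. Choosing the largest estimate loses at most twice this amount.
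\end{proof}

The second estimate concerns the trajectory. It uses the Hellinger distance $d(u,v)=\lVert\sqrt u-\sqrt v\rVert_2$ between nonnegative vectors, with square roots taken entrywise. This is a metric, and $d(cu,cv)^2=c\,d(u,v)^2$ for $c\ge0$.

\begin{lemma}[Tracking]
\label{lem:track}
Let $0<\xi\le2$. With sampled tracking, the probability that the run stalls or has $\lone{b_t-\hat b_t}>\xi$ at some time $t\le T$ is at most $4T^2(\cS-1)/(l\xi^2)$.
\end{lemma}

\begin{proof}
For the step from $t$ to $t+1$, write $K=K_{a_to_{t+1}}$, $p=P(o_{t+1}\mid b_t,a_t)$ and $\beta=\tau(\hat b_t,a_t,o_{t+1})$. Define weights by $z_0=1$ and $z_{t+1}=z_tP(o_{t+1}\mid\hat b_t,a_t)/p$. By \eqref{eq:update},
\begin{equation}
b_{t+1}=Kb_t/p,\qquad z_{t+1}\beta=K(z_t\hat b_t)/p .
\label{eq:linear}
\end{equation}
At a stall $z_{t+1}=0$, and \eqref{eq:linear} holds with $\beta=\hat b_{t+1}$ chosen arbitrarily. Put $D_t=d(b_t,z_t\hat b_t)$. At the first failure of either kind, freeze $b_t$, $\hat b_t$ and $z_t$, and take $\beta=\hat b_t$ in later steps. Any failure then forces $D_T\ge\xi/2$: a stall gives $D_T=1$, and Lemma~\ref{lem:hellinger}(iii) covers the other case.

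Let $\cF_t$ record everything the agent has observed or drawn up to its choice of $a_t$. Its draws depend on the hidden states only through the observations. So, before freezing, $o_{t+1}$ has distribution $P(\cdot\mid b_t,a_t)$ given $\cF_t$. Averaging over $o_{t+1}$ therefore cancels the denominator $p$. With \eqref{eq:linear} and Lemma~\ref{lem:hellinger}(i), this gives
\[
\E[z_{t+1}\mid\cF_t]\le z_t,\qquad
\E\bigl[d(b_{t+1},z_{t+1}\beta)^2\mid\cF_t\bigr]\le D_t^2 .
\]
By Lemma~\ref{lem:hellinger}(ii),
\[
\E\bigl[d(z_{t+1}\beta,z_{t+1}\hat b_{t+1})^2\mid\cF_t,o_{t+1}\bigr]\le z_{t+1}(\cS-1)/l .
\]
After freezing, these three inequalities hold trivially. The first implies $\E z_{t+1}\le1$. The triangle inequalities for $d$ and for the $L^2$ norm now give
\[
\sqrt{\E D_{t+1}^2}\le\sqrt{\E D_t^2}+\sqrt{(\cS-1)/l}.
\]
Since $D_0=0$, we obtain $\E D_T^2\le T^2(\cS-1)/l$. Markov's inequality finishes the proof.
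\end{proof}

The two estimates are joined by the Lipschitz bound \eqref{eq:lip} for $V^\star$, which gives
\begin{equation}
\epsilon_t\le\bigl(V^\star(\hat b_t)-Q^\star(\hat b_t,a_t)\bigr)+\Gamma\lone{b_t-\hat b_t}.
\label{eq:split}
\end{equation}
It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Put $\eta=\epsilon'/(8\Gamma+4\cS^T)$ and $\xi=4\eta(\cS^T-1)/\Gamma$. Then $\xi\le\epsilon/\Gamma\le2$ and
\[
(8\Gamma+4)\eta+2\gamma^H\Gamma+\Gamma\xi=\epsilon .
\]
Conditions \eqref{eq:n} and \eqref{eq:sigma} give $2n\eta^2\ge\log(2/\sigma)$ and $2\sigma(\cA\Omega)^H\le\delta/(T+5)$. Moreover $\cR+\gamma\Gamma\Omega\ge2(1+\gamma\Gamma)=2\Gamma$, and $\Gamma W\ge\Gamma_HW\ge\cS\Lambda_H$ because $\sum_{j\le k}\cS^j\ge k\cS$. Hence
\begin{equation}
l\ge\Gamma^2W^2n/4\ge(\cS-1)\Lambda_H^2n .
\label{eq:l}
\end{equation}
So Lemma~\ref{lem:plan} applies to each tree, conditionally on its root. The probability that it fails for any of the $T+1$ trees is at most $(T+1)\delta/(T+5)$.

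By \eqref{eq:split}, it suffices to show that the event in Lemma~\ref{lem:track} has probability at most $4\delta/(T+5)$. That event is empty if tracking is exact or $T=0$. Otherwise \eqref{eq:l} gives
\[
l\xi^2\ge2W^2(\cS^T-1)^2\log(2/\sigma).
\]
If $T=1$, there is no stall and $\hat b_1$ is sampled from $b_1$ itself. Lemma~\ref{lem:hoeffding} bounds the probability by $2\sigma\le\delta/(T+5)$.

If $T\ge2$, note that $\sigma\le1/40$, so $\log(2/\sigma)\ge4$. Also $\cS^T-1$ is at least both $(\cS-1)\cS^{T-1}$ and $\cS^T/2$. Thus $l\xi^2\ge4W^2(\cS-1)\cS^{2T-1}$, and Lemma~\ref{lem:track} bounds the probability by
\[
T^2\cS^{1-2T}/W^2\le\delta/T\le4\delta/(T+5).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
States, actions and observations lie in $\{0,1\}$. The state never changes, and the reward is $a(2s-1)$. The prior is $b_0(1)=\rho:=1/(2l)$. Whatever the action, the observation is $1$ with probability $1/2$ in state $1$, and with probability $\rho/12$ in state $0$.

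The observations $o_1=0$, $o_2=1$ occur with probability at least $\rho/4$. The first favors state $0$, so $b_1(1)\le\rho$. Independently of $o_2$, the $l$ samples that form $\hat b_1$ are then all $0$ with probability at least $1-l\rho=1/2$. These events occur together with probability at least $\rho/8=1/(16l)$.

When they do, $\hat b_2$ is concentrated on state $0$, so $Q^\star(\hat b_2,a_2)\le0$. But the true odds of state $1$ are at least $(\rho/4)/(\rho/12)=3$, so $b_2(1)\ge3/4$. Playing action $1$ once and action $0$ afterwards shows that $V^\star(b_2)\ge1/2$. Hence $\epsilon_2\ge1/2$.
\end{proof}

The example does not depend on how regret is defined. On the same event the planner chooses $a_2=0$, so the more usual regret $V^\star(b_2)-Q^\star(b_2,a_2)$ equals $2b_2(1)-1\ge1/2$.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $\eta=\epsilon'/(24\Gamma)$, $\sigma=\delta/(4(T+1)(\cA\Omega)^H)$ and $\xi=\epsilon'/(2\Gamma)$. The hypotheses of Lemma~\ref{lem:plan} hold, since $\Lambda_H\le\Gamma^2$, and its $T+1$ applications fail with total probability at most $\delta/2$. The event in Lemma~\ref{lem:track} also has probability at most $\delta/2$. Outside these events, \eqref{eq:split} gives $\epsilon_t\le12\Gamma\eta+2\gamma^H\Gamma+\Gamma\xi=\epsilon$.
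\end{proof}

\subsection{Time complexity}
\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
There are at most $\cA\sum_{k<H}(\cA\Omega)^k\le2\cA^H\Omega^{H-1}$ reward nodes. Each takes $n+m$ direct samples at cost $\cO(NM)$ apiece. Each $p\in\Phi$ calls for $l$ accepted samples. By Lemma~\ref{lem:sampler}, their expected cost is $\cO(NMp^{-1})$ or $\cO(N2^Mp^{-1/2})$ apiece, even conditionally on their values. Tallying the samples and evaluating \eqref{eq:backup} cost no more than drawing them. Summing gives \eqref{eq:sharp}.

For fixed $\gamma$, the sizes \eqref{eq:sizes} satisfy $m=\cO(n)$ and $l=\cO(((\cR+\Omega)\cS^{H-1})^2n)$, because $W\le2\cS^{H-1}$. This gives \eqref{eq:classical} and \eqref{eq:quantum}.

An exact update is needed only if $T\ge1$. It evaluates the $\cS^2$ entries of one matrix $K_{ao}$, each a product of at most $N$ table entries, in time $\cO(NM\cS^2)$. Since $\epsilon'\le2\Gamma$ and $\sigma<1$, condition \eqref{eq:n} gives $n\ge\cS^2/\Gamma^2$. So this time is $\cO(nNM)$.
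\end{proof}

\subsection{Auxiliary lemmas}
\label{app:aux}

The first statement below is the inequality of \citet[Theorem 2]{hoeffding}. Its consequence for empirical distributions is well known \citep{weissman}.

\begin{lemma}
\label{lem:hoeffding}
Let $x>0$. If $\bar X$ is the mean of $k$ independent variables with values in an interval of length $L$, then each of the events $\bar X-\E\bar X>x$ and $\bar X-\E\bar X<-x$ has probability at most $e^{-2kx^2/L^2}$.

Consequently, let $\hat\beta$ be the empirical distribution of $l$ independent samples from a belief $\beta$. If $\sigma\in(0,1)$ and $lx^2\ge2(\cS-1)\log(2/\sigma)$, then $\Pr(\lone{\hat\beta-\beta}>x)\le2\sigma$.
\end{lemma}

\begin{proof}[Proof of the consequence]
We have $\lone{\hat\beta-\beta}=2\max_{B\subseteq\cS}(\hat\beta(B)-\beta(B))$. A union bound over $B$ gives probability at most $2^{\cS}e^{-lx^2/2}\le2^{\cS}(\sigma/2)^{\cS-1}\le2\sigma$.
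\end{proof}

The last lemma records three standard properties of the Hellinger distance.

\begin{lemma}
\label{lem:hellinger}
Let $u,v$ be nonnegative vectors, $a$ an action, $b,b'$ beliefs and $z\ge0$. Let $\beta$ and $\hat\beta$ be as in Lemma~\ref{lem:hoeffding}. Then:
\begin{enumerate}
\item[(i)] $\sum_o d(K_{ao}u,K_{ao}v)^2\le d(u,v)^2$;
\item[(ii)] $\E\,d(\beta,\hat\beta)^2\le(\cS-1)/l$;
\item[(iii)] $\lone{b-b'}\le2\,d(b,zb')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F(u,v)=\sum_s\sqrt{u(s)v(s)}$, so that $d(u,v)^2=\lone u+\lone v-2F(u,v)$.

(i) Since $\sum_{o,s'}K_{ao}(s',s)=1$, we have $\sum_o\lone{K_{ao}u}=\lone u$, and likewise for $v$. By Cauchy--Schwarz,
\[
\sum_oF(K_{ao}u,K_{ao}v)\ge\sum_{o,s',s}K_{ao}(s',s)\sqrt{u(s)v(s)}=F(u,v).
\]

(ii) States with $\beta(s)=0$ contribute nothing. Any other state contributes at most $\E(\hat\beta(s)-\beta(s))^2/\beta(s)=(1-\beta(s))/l$.

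(iii) Let $F=F(b,b')$. Applying Cauchy--Schwarz to $|b-b'|=|\sqrt b-\sqrt{b'}|\,(\sqrt b+\sqrt{b'})$ gives $\lone{b-b'}^2\le4(1-F^2)$. On the other hand, $d(b,zb')^2=1-F^2+(\sqrt z-F)^2\ge1-F^2$.
\end{proof}

\end{document}
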